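\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Qn}{\mathbb{Q}_+^n}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A short proof of a rearrangement inequality\\ for sup-convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Melbourne showed that a rearrangement inequality for sets, whose extremal sets are totally ordered, lifts to sup-convolutions of functions. We give a short proof directly from the definitions. Of the axioms for a rearrangement it needs only that inclusions are preserved. The original statement compares integrals of an arbitrary non-decreasing function $\psi\ge0$ of the sup-convolutions, and we show that it can fail when $\psi$ jumps away from zero at one critical level. We prove it for all other $\psi$, and for all $\psi$ under a condition at that level which is also necessary. This condition always holds on probability spaces.
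\end{abstract}

\section{Introduction}

The best known functional form of the Brunn-Minkowski inequality (BMI) is the Pr\'ekopa-Leindler inequality (PLI); see \cite{Gar} for both.

\begin{thm}[Pr\'ekopa-Leindler]
Let $t\in(0,1)$ and let $f,g:\R^d\to[0,\infty)$ be Borel. The sup-convolution
\[
 f\square g(z)=\sup_{(1-t)x+ty=z}f(x)^{1-t}g(y)^t
\]
satisfies $\int f\square g\ge(\int f)^{1-t}(\int g)^t$.
\end{thm}

If $A^*$ denotes the centered open ball with the volume of $A$, then BMI reads
\begin{equation}\label{eq:BMI}
 |(1-t)A+tB|\ge|(1-t)A^*+tB^*|.
\end{equation}
Melbourne \cite{Mel} deduced from this that $\int f\square g\ge\int f^*\square g^*$, where $f^*$ is the symmetric decreasing rearrangement. The main result of that paper, its Theorem 4.1, is an abstract version. It assumes an inequality like \eqref{eq:BMI} between two measure spaces $(M,\mu)$ and $(N,\alpha)$, with the sets on the right totally ordered by inclusion. The geometric mean is replaced by an increasing function $\cM$ of $n$ variables that is continuous from below and vanishes when a variable does. With $F$ and $G$ the sup-convolutions before and after rearrangement, the assertion is that
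\begin{equation}\label{eq:main}
 \int\psi(F)\,d\mu\ge\int\psi(G)\,d\alpha
\end{equation}
for every non-negative non-decreasing $\psi$.

Our purpose is to give a simpler proof. The proof in \cite{Mel} rests on the identity
\begin{equation}\label{eq:char}
 \{f^*>s\}=\{f>s\}^*.
\end{equation}
To reach it, one computes the rearrangement of a simple function (Lemma 2.6 there), approximates $f$ by simple functions, and passes to the limit using a continuity axiom for $*$ (Proposition 2.7). The identity shows that $f^*$ is lower semi-continuous, which gives the measurability of $G$, and it connects the level sets of $G$ to the inequality for sets.

None of this is needed. We never determine the level sets of $f^*$. Instead we read off from the definitions that $F$ and $G$ are countable suprema of multiples of indicator functions, with the same coefficients. In the case of PLI, with $p,q$ running over the positive rationals,
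\begin{align*}
 f\square g&=\sup_{p,q}\ p^{1-t}q^t\,\one_{(1-t)\{f>p\}+t\{g>q\}},\\
 f^*\square g^*&=\sup_{p,q}\ p^{1-t}q^t\,\one_{(1-t)\{f>p\}^*+t\{g>q\}^*}.
\end{align*}
Measurability is then evident, and \eqref{eq:BMI} compares the two lines term by term. The argument has no lemmas, no approximation by simple functions and no topology, and it works for set maps for which \eqref{eq:char} is false. As a result, two further comparisons that are obtained in \cite{Mel} by running the proof again become special cases of the theorem.

The statement of \cite{Mel} does need a correction. Inequality \eqref{eq:main} can fail for $\psi=\one_{[1,\infty]}$, even in the setting of PLI with bounded integrable functions on the line. The failure is confined to the single level $c=\inf\{\lambda\ge0:\mu\{F>\lambda\}<\infty\}$. Theorem \ref{thm:main} proves \eqref{eq:main} for every $\psi$ with $\{\psi>0\}\ne[c,\infty]$, and for every $\psi$ whatsoever if $\mu\{F\ge c\}\ge\alpha\{G\ge c\}$. The last condition is itself an instance of \eqref{eq:main}. Thus we obtain the full conclusion of \cite{Mel} for exactly those functions for which it is true.

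Let us indicate what is borrowed. The use of rational thresholds, and of total ordering to compute the measure of a union, comes from \cite{Mel}. Extending a monotone set map to functions by a supremum over thresholds is the construction of flat operators in mathematical morphology \cite{Hei}. Descriptions of sup-convolutions through images of level sets are also classical in fuzzy set theory \cite{Ngu,FK}.

The closest later work is that of Duggal, Melbourne and Roberto \cite{DMR}, who carry the method of \cite{Mel} over to infimum convolutions and take \eqref{eq:char} as a hypothesis. In Euclidean space one may instead show that rearranging three functions preserves the hypothesis of PLI, as in \cite[Proposition 5.3]{Mel} and \cite{BFR,FR}. That route needs sums of rearranged sets to be comparable with rearranged sets, which the abstract theorem does not assume. Liftings of a different kind, which bound $\int F$ by the integrals of the given functions, can be found in \cite{MMRR,vH}.

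Section \ref{sec:prelim} contains the definitions. In Section \ref{sec:PLI} we examine the case of PLI to see what has to be excluded, and in Section \ref{sec:lift} we prove the general theorem. Section \ref{sec:app} treats the Euclidean and Gaussian applications.

\section{Preliminaries}\label{sec:prelim}

Throughout, $(M,\mu)$ and $(N,\alpha)$ are measure spaces, $\mathbb{Q}_+$ is the set of positive rationals, and $\sup\varnothing=0$. For vectors, $u<v$ and $u\le v$ mean that the inequality holds in every coordinate. Lebesgue measure is written $|A|$. We state each definition in the weak form that the proof uses, and then check that it covers its counterpart in \cite{Mel}.

\subsection{Rearrangements}

\begin{defn}
A \emph{monotone set map} assigns to each member $A$ of a family $\cA$ of subsets of $M$ a set $A^*\subseteq N$, in such a way that $A\subseteq B$ implies $A^*\subseteq B^*$. If $f:M\to[0,\infty)$ has its level sets $\{f>s\}$, $s>0$, in $\cA$, we define $f^*:N\to[0,\infty]$ by
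\begin{equation}\label{eq:star}
 f^*(y)=\int_0^\infty\one_{\{f>s\}^*}(y)\,ds.
\end{equation}
\end{defn}

Fix $n$ monotone set maps, all written $*$, on families $\cA_1,\dots,\cA_n$. A \emph{box} is a product $A=A_1\times\dots\times A_n$ with $A_i\in\cA_i$, and we put $A^*=A_1^*\times\dots\times A_n^*$.

\begin{defn}\label{def:set}
Maps $m:M^n\to M$ and $\eta:N^n\to N$ satisfy a \emph{set theoretic rearrangement inequality} if, as $A$ ranges over boxes, the sets $m(A)$ and $\eta(A^*)$ are measurable, the sets $\eta(A^*)$ are totally ordered by inclusion, and
\[
 \mu(m(A))\ge\alpha(\eta(A^*)).
\]
\end{defn}

In \cite[Definitions 2.4 and 4.1]{Mel} the spaces are Polish, measurable means universally measurable, and a single map $*$ is defined on all Borel sets. That map is required to produce open sets, to preserve measure, to commute with increasing unions, and to satisfy $A^*\subseteq B^*$ whenever $\mu(A)\le\mu(B)$. The last requirement makes it a monotone set map, so that setting is included in ours.

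\subsection{Sup-convolutions}

\begin{defn}
A function $\cM:[0,\infty]^n\to[0,\infty]$ is \emph{admissible} if, for all $u$,
\begin{equation}\label{eq:adm}
 \cM(u)=\sup\{\cM(q):q\in\Qn,\ q<u\}.
\end{equation}
\end{defn}

Such a function is non-decreasing, since the set on the right grows with $u$.

The ``continuous coordinate increasing'' functions of \cite[Definition 4.4]{Mel} are defined on a cube $[0,T)^n$. They satisfy $\cM(v)<\cM(u)$ for $v<u$, and $\cM(u)=\sup_{v<u}\cM(v)$. Inserting a rational point between $v$ and $u$ gives \eqref{eq:adm} on the cube. The same formula, with $q$ restricted to the cube, then extends $\cM$ to an admissible function. On $[0,T]^n$ this is the extension used in \cite{Mel}.

\begin{defn}\label{def:conv}
Let $f_i:M\to[0,\infty)$ have its level sets in $\cA_i$, for $i=1,\dots,n$. Write $f(x)=(f_i(x_i))_{i=1}^n$ for $x\in M^n$ and $f_*(y)=(f_i^*(y_i))_{i=1}^n$ for $y\in N^n$. The \emph{sup-convolutions} before and after rearrangement are
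\[
 F(z)=\sup_{m(x)=z}\cM(f(x)),\qquad G(w)=\sup_{\eta(y)=w}\cM(f_*(y)).
\]
\end{defn}

These are the functions $\square_{\cM,m}f$ and $\square_{\cM,\eta}f_*$ of \cite{Mel}. They may take the value $\infty$, so $\psi$ will always be a non-decreasing function from $[0,\infty]$ to $[0,\infty]$.

\section{The Pr\'ekopa-Leindler case}\label{sec:PLI}

The simplest setting already shows which $\psi$ require care. Take $d=1$, $t=\frac12$ and $A^*=(-|A|/2,|A|/2)$. The following is a counterexample to Theorems 3.1 and 4.1 of \cite{Mel} as they are stated for general $\psi$. It is not used in the proof of our theorem.

\begin{prop}\label{prop:counter}
Suppose that $\{\psi>0\}=[a,\infty]$ with $0<a\le\infty$. There are integrable Borel functions $f,g:\R\to[0,\infty)$, bounded if $a<\infty$, such that
\[
 \int\psi(f\square g)=0<\int\psi(f^*\square g^*).
\]
\end{prop}

\begin{proof}
Choose $h_k\in(0,a)$ with $h_k\le k$ and $h_k\to a$, and put
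\[
 f=\sum_{k\ge1}h_k^2\,\one_{(k,\,k+2^{-k})},\qquad g=g^*=\one_{(-1,1)}.
\]
On a bounded interval $f$ takes finitely many values, so for every $z$
\[
 f\square g(z)=\sup_{|x-2z|<1}\sqrt{f(x)}<a.
\]
On the other hand $\{f>s\}$ has positive measure exactly when $s<a^2$, so $f^*(0)=a^2$. Hence $f^*\square g^*(z)\ge\sqrt{f^*(0)g^*(2z)}=a$ for $|z|<\frac12$.
\end{proof}

Here the sets $\{f\square g>\lambda\}$, $\lambda<a$, have infinite measure and empty intersection. This is why the appeal to continuity of measure in the proof of \cite[Theorem 3.1]{Mel} does not apply.

In the abstract setting there is also a trivial obstruction at $a=0$. Keep the same operations, but take $M=(-1,1)$, $N=\R$ and $f=g=0$. If $0<\psi(0)<\infty$, the left side of \eqref{eq:main} is finite and the right side is infinite.

\section{Lifting from sets to functions}\label{sec:lift}

\begin{thm}\label{thm:main}
Suppose that $m$ and $\eta$ satisfy a set theoretic rearrangement inequality, and that $\cM$ is admissible. Then the functions $F$ and $G$ of Definition \ref{def:conv} are measurable, and
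\begin{equation}\label{eq:tail}
 \mu\{F>\lambda\}\ge\alpha\{G>\lambda\}\qquad\text{for all }\lambda\in[0,\infty].
\end{equation}
Let $c=\inf\{\lambda\in[0,\infty]:\mu\{F>\lambda\}<\infty\}$. For non-decreasing $\psi:[0,\infty]\to[0,\infty]$,
\[
 \int\psi(F)\,d\mu\ge\int\psi(G)\,d\alpha,
\]
provided that either $\{\psi>0\}\ne[c,\infty]$ or
\begin{equation}\label{eq:crit}
 \mu\{F\ge c\}\ge\alpha\{G\ge c\}.
\end{equation}
\end{thm}

\begin{proof}
For $q\in\Qn$ let $A_q$ be the box $\{x:f(x)>q\}$. The integrand in \eqref{eq:star} is non-increasing in $s$, so it equals $1$ for $s$ below the value of the integral and $0$ for $s$ above it. Thus
\[
 q<f_*(y)\ \Longrightarrow\ y\in A_q^*\ \Longrightarrow\ q\le f_*(y).
\]
By \eqref{eq:adm} and the monotonicity of $\cM$, it follows that $\cM(f_*(y))=\sup\{\cM(q):y\in A_q^*\}$. Likewise $\cM(f(x))=\sup\{\cM(q):x\in A_q\}$. Taking suprema over the fibers of $m$ and $\eta$,
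\begin{equation}\label{eq:sup}
 F=\sup_{q\in\Qn}\cM(q)\one_{m(A_q)},\qquad G=\sup_{q\in\Qn}\cM(q)\one_{\eta(A_q^*)}.
\end{equation}
In particular $F$ and $G$ are measurable. The union of a countable totally ordered family has as its measure the supremum of the measures, because each finite subunion is a member of the family. Hence
\[
 \alpha\{G>\lambda\}=\sup_{\cM(q)>\lambda}\alpha(\eta(A_q^*))\le\sup_{\cM(q)>\lambda}\mu(m(A_q))\le\mu\{F>\lambda\},
\]
which is \eqref{eq:tail}.

It remains to integrate. If $\psi(a)>0$ for some $a<c$, then $\int\psi(F)\,d\mu\ge\psi(a)\mu\{F>a\}=\infty$. So assume that $\{\psi>0\}\subseteq[c,\infty]$. By the layer-cake formula it suffices to show $\mu\{F\in I\}\ge\alpha\{G\in I\}$ for each ray $I=\{\psi>s\}$, $s>0$. For $I=(a,\infty]$ this is \eqref{eq:tail}. For $I=[a,\infty]$ with $a>c$, let $\lambda\uparrow a$ in \eqref{eq:tail}, both sides being finite once $\lambda>c$. Finally, $I=[c,\infty]$ forces $\{\psi>0\}=[c,\infty]$, and then \eqref{eq:crit} is assumed.
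\end{proof}

\begin{cor}\label{cor:main}
In the setting of Theorem \ref{thm:main}, inequality \eqref{eq:main} holds for all $\psi$ if and only if \eqref{eq:crit} holds. In particular \eqref{eq:main} holds in each of the following cases.
\begin{enumerate}
\item $\psi$ is arbitrary, $\mu(M)\ge\alpha(N)$, and $\mu\{F>\lambda\}<\infty$ for all $\lambda>0$. This includes every pair of probability spaces.
\item $\psi$ is left-continuous on $(0,\infty]$, and either $\psi(0)=0$ or $\mu(M)\ge\alpha(N)$.
\end{enumerate}
\end{cor}

\begin{proof}
Condition \eqref{eq:crit} is \eqref{eq:main} for $\psi=\one_{[c,\infty]}$, which gives the equivalence. When $c=0$ it reads $\mu(M)\ge\alpha(N)$. In the first case $c=0$. In the second, $\{\psi>0\}=[c,\infty]$ is possible only if $c=0$ and $\psi(0)>0$.
\end{proof}

The theorem is also complete if one fixes $\psi$ and lets the other data vary. By Section \ref{sec:PLI}, a finite-valued $\psi$ for which $\{\psi>0\}$ is a closed ray $[a,\infty]$ violates \eqref{eq:main} in some instance of the setting of \cite{Mel}. For every other finite-valued $\psi$, Theorem \ref{thm:main} gives \eqref{eq:main} in all instances.

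Observe that \eqref{eq:char} is not hidden in the proof, since it does not follow from our hypotheses. For example, let $*$ take closures of centered open intervals in $\R$, with $m$ and $\eta$ addition. For $f(x)=e^{-|x|}$ we have $f^*=f$, and for $0<s<1$ the two sides of \eqref{eq:char} are an open and a closed interval.

The total ordering, which we have kept from \cite{Mel}, cannot be dropped. On $\R$ take $A^*=(0,|A|)$, $m(x_1,x_2)=x_1+x_2$ and $\eta(y_1,y_2)=y_1-y_2$. By BMI, all the other requirements of Definition \ref{def:set} hold for Borel sets. For $\cM(u,v)=uv$ and $f_1(x)=f_2(x)=e^{-x}\one_{(0,\infty)}(x)$ we find $F=f_1$ and $G(w)=e^{-|w|}$, so that $\int F=1<2=\int G$.

\section{Applications}\label{sec:app}

In each application only Definition \ref{def:set} has to be checked. Its measurability requirement holds because linear images of Borel sets are analytic, and so universally measurable \cite{Kec}.

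\subsection{The Euclidean case}

Let $K\subseteq\R^d$ be bounded, open and convex, with $0$ in its closure. The sets $K_r=rK$, $0<r<\infty$, increase with $r$. Put $K_0=\varnothing$ and $K_\infty=\bigcup_{r>0}rK$, and for Borel $A$ let $A^*$ be the set $K_r$ of volume $|A|$. Fix $t\in(0,1)$ and let $m(x,y)=\eta(x,y)=(1-t)x+ty$.

\begin{cor}
Let $f_1,f_2:\R^d\to[0,\infty)$ be Borel and let $\cM$ be admissible. If $\psi$ is left-continuous, or if $|\{F>\lambda\}|<\infty$ for all $\lambda>0$, then $\int\psi(F)\ge\int\psi(G)$.
\end{cor}

\begin{proof}
The set $(1-t)K_r+tK_s$ is empty if $r=0$ or $s=0$, and equals $K_{(1-t)r+ts}$ otherwise. So these sets are totally ordered. The inequality for sets follows from BMI, which states that $|(1-t)A+tB|^{1/d}\ge(1-t)|A|^{1/d}+t|B|^{1/d}$ for non-empty Borel $A,B$. Now apply Corollary \ref{cor:main}.
\end{proof}

Take $\psi(u)=u$, and for $\cM$ the geometric mean, a $p$-mean (set to zero when a variable vanishes), or $\min\{u^a,v^b\}$ with $a,b>0$. This gives the rearrangement steps in the Euclidean refinements of PLI, Borell-Brascamp-Lieb and polar PLI in \cite[Theorems 3.1, 5.2 and 5.7]{Mel}.

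\subsection{Gaussian measure}

Let $\gamma_d$ be the standard Gaussian measure on $M=\R^d$, let $(N,\alpha)=(\R,\gamma_1)$, and let $\Phi$ be the distribution function of $\gamma_1$. For Borel $A\subseteq\R^d$ put $A^*=(-\infty,\Phi^{-1}(\gamma_d(A)))$.

Fix $J\subseteq\{1,\dots,n\}$ and $t_i>0$ with $\sum_it_i\ge1$ and $t_j-\sum_{i\ne j}t_i\le1$ for $j\notin J$. Extending the Borell-Ehrhard inequality, Barthe and Huet \cite{BH} proved that
\begin{equation}\label{eq:BH}
 \gamma_d\Big(\sum_it_iA_i\Big)\ge\gamma_1\Big(\sum_it_iA_i^*\Big)
\end{equation}
for Borel sets $A_i$ that are convex when $i\in J$. Let both $m$ and $\eta$ be given by $x\mapsto\sum_it_ix_i$. The next statement contains the first inequality of \cite[Theorem 5.5]{Mel}.

\begin{cor}
Let $f_i:\R^d\to[0,\infty)$ be Borel, with convex level sets for $i\in J$. Then $\int\psi(F)\,d\gamma_d\ge\int\psi(G)\,d\gamma_1$ for every admissible $\cM$ and every $\psi$.
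\end{cor}

\begin{proof}
Let $\cA_i$ consist of the convex Borel sets if $i\in J$, and of all Borel sets otherwise. The sets on the right of \eqref{eq:BH} have the form $(-\infty,b)$ with $b\in[-\infty,\infty]$, so they are totally ordered. Corollary \ref{cor:main} applies.
\end{proof}

\subsection{The integrated log-Sobolev inequality}

For $\tau>0$ write $Q_\tau f(z)=\sup_w f(z+w)e^{-|w|^2/2\tau}$. The refinement of the integrated Gaussian log-Sobolev inequality in \cite{Mel} comes from the following comparison, which is Theorem 6.5 there.

\begin{cor}
Let $f:\R^d\to[0,\infty)$ be Borel, with half-line rearrangement $f^*$ as above. Then $\gamma_d\{Q_\tau f>\lambda\}\ge\gamma_1\{Q_\tau f^*>\lambda\}$ for all $\lambda\ge0$.
\end{cor}

\begin{proof}
Take $n=2$, with $m$ and $\eta$ addition. Use the half-line map in the first coordinate. In the second, send the centered open ball $B_r$ of radius $r\ge0$ to $(-r,r)$; this map need not preserve measure, but it is monotone. The Gaussian isoperimetric inequality \cite{Bor,ST} states that $\gamma_d(A+B_r)\ge\gamma_1(A^*+(-r,r))$ for Borel $A$, and the sets on the right are again of the form $(-\infty,b)$. Choose $\cM(u,v)=uv$ with $0\cdot\infty=0$, $f_1=f$ and $f_2(x)=e^{-|x|^2/2\tau}$. Then $f_2^*(y)=e^{-y^2/2\tau}$, so $F=Q_\tau f$ and $G=Q_\tau f^*$, and the claim is \eqref{eq:tail}.
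\end{proof}

\end{document}
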